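# A Tight Square-Root Competitive Ratio for Online Commitment of Flexible Generators with Hot and Cold Starts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unit commitment problem (UC) when demand is revealed one period at a time and startup costs increase with time offline. We consider $N$ heterogeneous, initially cold generators with positive no-load costs and arbitrary minimum up times. We assume no binding ramping or minimum down time constraints, and free disposal of surplus power. For any fixed number $S\ge2$ of startup categories, we prove that the optimal randomized competitive ratio against an oblivious adversary is $\Theta(\sqrt N)$. The upper bound is $O(\sqrt{NS})$, independent of the horizon and of all cost data. It is attained by an algorithm that we do not claim runs in polynomial time. The lower bound uses widely spread time scales, but holds for identical capacities and demands in $\{0,1\}$. In that setting the optimal ratio with one startup category is $\Theta(\log N)$, so distinguishing hot from cold starts increases it exponentially. The same construction gives the matching formulation for startup costs an integrality ratio of $\Omega(N)$.

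## 1 Nomenclature

### 1.1 Indices and Sets

| | |
|---|---|
| $g\in\mathcal G$ | Generators: $1,\dots,N$. |
| $s$ | Startup category of generator $g$, between $1$ (hottest) and $S_g$ (cold). |
| $t$ | Periods: $1,\dots,T$. |
| $e\in\mathcal E$ | Leases (Section 4). $\mathcal E_t$ is the set of leases covering period $t$. |

### 1.2 Parameters

| | |
|---|---|
| $c_g^s$ | Cost of a start in category $s$, with $0\le c_g^1\le\dots\le c_g^{S_g}$. |
| $c_g^u$ | No-load cost per committed period, including minimum production, $>0$. |
| $UT_g$, $DT_g$ | Minimum up and down times, $\ge 1$. |
| $\overline T_g^s$ | Smallest down time that is too long for category $s$, with $\overline T_g^{S_g}=+\infty$. |
| $M$ | Total number of categories, $\sum_g S_g$. |
| $D(t)$ | Demand in period $t$. |
| $f_t(A)$ | Least dispatch cost in period $t$ when the set $A\subseteq\mathcal G$ is committed. |
| $I_e=[\alpha_e,\beta_e]$, $\pi_e$ | Periods covered by lease $e$, and its price. |

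### 1.3 Variables

| | |
|---|---|
| $X$ | A set of leases. |
| $b_t$ | Deposit in period $t$, $\ge0$. |
| $\xi_e$ | Random discount on lease $e$, in $[0,1]$. |

## 2 Introduction

The unit commitment problem (UC) asks which thermal generators should run in each period so that demand is met at least cost. The cost of starting a generator depends on how long it has been off, so an operator who shuts one down takes on a cost that depends on future demand. Here we determine, up to a constant factor, how much an operator of flexible generators can lose by not knowing that demand.

For known demand, startup costs are well understood. Knueven, Ostrowski and Watson [7] match shutdowns to later startups. They prove that for non-decreasing startup costs the resulting formulation, Match, is as tight as a perfect one. Their test systems have at most two categories per generator, and Match helps most when wind makes the net load variable. That is also when forecasts are least reliable, which raises the question of what startup categories cost when decisions are made online.

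Competitive analysis of commitment problems has mostly assumed one startup cost per generator. For identical fast-responding generators, [9] gives a 3-competitive algorithm, and [10] improves the use of forecasts. For $d$ types of servers, [2] obtains a ratio linear in $d$. The method of [8] for monotone covering problems likewise gives a ratio linear in the number of variables in a constraint. The simplest heterogeneous case is equivalent to the parking permit problem, for which [11] proves optimal ratios of $\Theta(N)$ for deterministic and $\Theta(\log N)$ for randomized algorithms. Several sleep states for a single device are treated in [5]. Logarithmic ratios are known for online set cover [3] and its leasing version [1]. They depend on the logarithm of the number of possible requests, which can be of order $N$ here. We know of no earlier guarantee for general heterogeneous fleets that is sublinear in $N$ and independent of the data.

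In this paper we give a randomized $O(\sqrt M)$-competitive algorithm, where $M$ is the total number of startup categories in the fleet. It applies when dispatch separates by period, extra commitments never raise the dispatch cost, and $DT_g=1$. Longer down times are handled with a short forecast and an additional factor. We also prove a lower bound of $\Omega(\sqrt N)$ with two categories, identical capacities and demands in $\{0,1\}$. The optimal ratio is therefore $\Theta(\sqrt N)$ for every fixed number of categories greater than one.

Section 3 states the model. Section 4 reformulates startup costs as leases, and Section 5 analyzes the algorithms. Section 6 proves the lower bounds. Sections 7 and 8 discuss and summarize the results.

## 3 Online Unit Commitment Formulation

All generators are initially off and cold. Their parameters are known in advance, but $T$ is not. In period $t$ the operator observes $f_t:2^{\mathcal G}\to[0,+\infty]$ and then commits a set $A_t$, subject to the minimum up and down times. The total cost is

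$$\sum_t\Big(f_t(A_t)+\sum_{g\in A_t}c_g^u+\sum_{g\in\mathcal G}c_g^{SU}(t)\Big),\tag{1}$$

where $c_g^{SU}(t)=c_g^s$ if $g$ makes a category $s$ start in period $t$, and is zero otherwise. We set $f_t=0$ for $t>T$. A generator started near the end still pays for its full minimum up time. We assume

$$f_t(\mathcal G)<\infty,\qquad f_t(A')\le f_t(A)\quad\text{whenever }A\subseteq A'.\tag{2}$$

This covers the UC model of [7] when its ramping, startup and shutdown power limits are redundant and surplus power can be discarded. Capacities, production costs, reserves and renewables all enter through $f_t$. So can outages and transmission limits, provided (2) holds.

Let $\mathrm{OPT}$ be the minimum of (1) when all $f_t$ are known. An algorithm is *$R$-competitive* if its expected cost is at most $R\cdot\mathrm{OPT}$ for every input fixed independently of its random choices. It has *lookahead* $H$ if it also sees $f_{t+1},\dots,f_{t+H}$ in period $t$.

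An instance is *basic* if every generator has output range $[0,1]$, zero production cost and $UT_g=DT_g=1$, and the only system constraint is to meet a demand $D(t)\in\{0,1\}$. Thus $f_t(A)=+\infty$ if $D(t)=1$ and $A=\emptyset$, and $f_t(A)=0$ otherwise.

## 4 A Lease Formulation for Startup Costs

In this section $DT_g=1$. Sections 4.1 and 4.2 concern one generator, so we omit its subscript there.

### 4.1 Construction of the Leases

For $1\le s\le S$, put

$$\gamma_s=c^s+UT\,c^u,\qquad\lambda_s=UT+\overline T^s-1,\qquad\rho_s=\gamma_s/\lambda_s,$$

so that $\rho_S=0$. Restarting every $\lambda_s$ periods keeps the generator in category $s$ or hotter, at cost $\rho_s$ per period. To represent staying on, put $\gamma_0=0$ and $\rho_0=c^u$. Define

$$\psi(x)=\min_{0\le s\le S}(\gamma_s+\rho_sx),\qquad x\ge0.\tag{3}$$

This function is concave and non-decreasing. It equals $c^ux$ on $[0,1]$, is eventually equal to $\gamma_S$, and has at most $S$ breakpoints. Hence

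$$\psi(x)=\sum_i\pi_i\min\{1,x/\ell_i'\},$$

with at most $S$ terms, $\pi_i>0$, $\ell_i'\ge1$ and $\sum_i\pi_i=\gamma_S$.

Round $\ell_i'$ up to a power of two $\ell_i$. For each $i$, partition the positive integers into consecutive blocks of length $\ell_i$. Each block is a *lease* of price $\pi_i$. For a finite set $U$ of periods, let $\Pi(U)$ be the total price of the leases that meet $U$.

### 4.2 Comparison with Commitment Costs

By *commitment cost* we mean no-load plus startup cost. Part (b) of the next lemma adapts the lower-envelope rule of [5].

**Lemma 1.**

(a) *If a feasible schedule is on exactly in the periods $U$ and has commitment cost $C$, then $\Pi(U)\le6C$.*

(b) *Suppose that whether $t\in U$ is revealed in period $t$. There is an online feasible schedule that is on throughout $U$ and has commitment cost at most $16\,\Pi(U)$.*

*Proof.* We may assume $U\ne\emptyset$. Let $d_1,d_2,\dots$ be the differences between consecutive elements of $U$, and put $\Psi=\gamma_S+\sum_j\psi(d_j)$.

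If $U$ meets $n_i$ blocks of length $\ell_i$, then

$$\frac{n_i}2\le\frac{|U+\{0,\dots,\ell_i-1\}|}{\ell_i}=1+\sum_j\min\{1,d_j/\ell_i\}\le2n_i.$$

For the first inequality, take one point of $U$ from every second block that it meets. The intervals of length $\ell_i$ starting at these points are disjoint. For the last, the sumset lies in the blocks met and their successors. Multiplying by $\pi_i$, summing, and using $\ell_i'\le\ell_i\le2\ell_i'$ gives

$$\Pi(U)\le2\Psi,\qquad\Psi\le4\,\Pi(U).\tag{4}$$

**Part (a).** Each difference $d_j=1$ contributes $c^u$ to $\Psi$, and these contributions total at most $C$. Any other difference ends in a start of some category $s$. Then $d_j\le\overline T^s\le\lambda_s$, so $\psi(d_j)\le2\gamma_s$. The first start accounts for the term $\gamma_S$. The values $\gamma_s$ over all starts sum to at most $C$. Thus $\Psi\le3C$, and (4) applies.

**Part (b).** Let $s(x)$ be the largest index attaining the minimum in (3). Since the intercepts $\gamma_s$ are non-decreasing in $s$, the function $s(x)$ is non-decreasing for $x>0$.

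Keep the generator off until the first period of $U$. Afterwards, let $x\ge1$ be the time elapsed since the last earlier period of $U$. Commit the generator exactly when one of the following holds:

- the period is in $U$;
- the minimum up time requires it;
- $s(x)=0$;
- $s(x)\ge1$ and the generator has been off for exactly $\overline T^{s(x)}-1$ periods.

Call a start outside $U$ a *refresh*. By the last rule and the monotonicity of $s(x)$, a start at elapsed time $x$ has category at most $s(x)$. Charge each start with its startup cost and its first $UT$ periods. This charge is at most $\gamma_{s(x)}\le\psi(x)$.

Consider the elapsed times $1,\dots,d$ between two consecutive elements of $U$. The periods with $s(x)=0$ form an initial segment and cost at most $\psi(d)$. The final period is charged at most $\psi(d)$, and so is the first refresh. Any later refresh, at time $x$ with $s=s(x)$, occurs exactly $\lambda_s$ periods after the preceding one. Its charge is at most

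$$\rho_s\lambda_s\le\psi(x)-\psi(x-\lambda_s),$$

because line $s$ in (3) touches $\psi$ at $x$ and never lies below it. These charges telescope to at most $\psi(d)$. The total for the gap is at most $4\psi(d)$.

In the same way, the time after the last element of $U$ is charged at most $3\gamma_S$. The first start is charged $\gamma_S$. The schedule therefore costs at most $4\Psi\le16\,\Pi(U)$. □

### 4.3 The Lease Problem

In the *lease problem* there are leases $e$ with intervals $I_e$ and prices $\pi_e>0$, and $|\mathcal E_t|\le M$ for all $t$. In period $t$ a service cost $\varphi_t(X)\in[0,+\infty]$ is revealed. It depends only on $X\cap\mathcal E_t$, is non-increasing in $X$, and is finite at $X=\mathcal E_t$. The algorithm may then buy leases, and it pays $\varphi_t$ of the set bought so far. The offline cost of a set $X$ is

$$\operatorname{cost}(X)=\sum_{e\in X}\pi_e+\sum_{t\le T}\varphi_t(X).$$

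For UC, take the leases of all generators and set

$$\varphi_t(X)=f_t\big(\{g:\text{every lease of }g\text{ covering }t\text{ is in }X\}\big).$$

Fix an optimal UC schedule. Let $X^*$ contain, for each $g$, the leases of $g$ that meet its on-periods. By Lemma 1(a) and (2),

$$\operatorname{cost}(X^*)\le6\,\mathrm{OPT}.\tag{5}$$

Conversely, take any online algorithm for the lease problem. Apply Lemma 1(b) to each $g$, with $U$ the set of periods in which the algorithm holds all current leases of $g$. By (2), the resulting online UC schedule costs at most 16 times what the lease algorithm pays.

## 5 Online Algorithms

### 5.1 A Deterministic Algorithm

We first record a baseline, which adapts the greedy covering method of [8].

**Proposition 1.** *For the lease problem arising from UC, there is a deterministic online algorithm of cost at most $(N+1)\operatorname{cost}(X^*)$.*

*Proof.* In period $t$, raise a number $b$ continuously from zero. For each generator, pay at unit rate toward a longest unbought lease covering $t$, if there is one. Payments carry over between periods, and a lease is bought once fully paid. Stop at the first value $b=b_t$ at which the service cost is at most $b$. The total cost is at most $(N+1)\sum_tb_t$.

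Consider a moment with $b<b_t$. If all of $X^*\cap\mathcal E_t$ has been bought, then $b<\varphi_t(X^*)$. Such moments have total length at most $\varphi_t(X^*)$. Otherwise some generator has an unbought lease in $X^*\cap\mathcal E_t$. Its current payment goes to a lease whose interval contains that one, since block lengths are powers of two. This lease also belongs to $X^*$. Over the whole horizon, such moments have total length at most $\sum_{e\in X^*}\pi_e$. Hence $\sum_tb_t\le\operatorname{cost}(X^*)$. □

### 5.2 A Randomized Algorithm

The randomized algorithm follows an offline optimum computed with perturbed prices, an idea from online learning [6]. The difficulty is that a small increase in the optimal value can displace many leases at once. We control this by requiring the offline solution to make fictitious deposits, which limit the number of leases charged to any one increase.

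Let $\kappa=\sqrt M$ and define the non-increasing function

$$\omega(0)=+\infty,\qquad\omega(x)=x^{-1/2}\ \ (0<x<1),\qquad\omega(x)=0\ \ (x\ge1).$$

A *plan* for horizon $t$ is a set $X\subseteq\{e:\alpha_e\le t\}$ together with deposits $b_1,\dots,b_t\ge0$ such that

$$\sum_{e\in X\cap\mathcal E_\tau}\omega\!\left(\frac{b_{\alpha_e}+\dots+b_\tau}{\kappa\,\pi_e}\right)\le\kappa\qquad\forall\tau\le t.\tag{6}$$

We call each summand the *load* of $e$ in period $\tau$.

Draw independent discounts $\xi_e\in[0,1]$ with $\Pr(\xi_e>\theta)=(1-\theta)^2$ for $0\le\theta\le1$. The *value* of a plan is

$$\sum_{\tau\le t}\big(\varphi_\tau(X)+b_\tau\big)+\sum_{e\in X}(2-\xi_e)\pi_e+\sum_{e\in X:\ \beta_e<t}\pi_e.\tag{7}$$

Thus a lease is charged once when it begins and again when it expires.

Let $V_t$ be the minimum value, with $V_0=0$. It is finite, since a plan may take every lease that has begun and make large deposits. It is attained, since $\omega$ is lower semicontinuous. Break ties lexicographically, and let $X_t$ be the lease set of the optimal plan.

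**Algorithm.** In period $t$, compute $X_t$ and buy the leases in $X_t\cap\mathcal E_t$ that have not yet been bought.

**Theorem 1.** *For every instance of the lease problem, the expected cost of this algorithm is at most $30\sqrt M\,\min_X\operatorname{cost}(X)$.*

*Proof.* For the analysis, discard leases that begin after $T$, truncate the others at $T$, and add a period $T+1$ with $\varphi_{T+1}=0$. This changes no decision of the algorithm.

Given a plan for horizon $t$ and $r<t$, delete the leases and deposits that begin after period $r$. The result is a plan for horizon $r$. Its value is smaller by at least

$$\sum_{\tau=r+1}^t\big(\varphi_\tau(X)+b_\tau\big)+\sum_{e\in X:\ \alpha_e>r}\pi_e+\sum_{e\in X:\ r\le\beta_e<t}\pi_e.\tag{8}$$

In particular, $V_t$ is non-decreasing and $\varphi_t(X_t)\le V_t-V_{t-1}$. The total service cost of the algorithm is therefore at most $V_{T+1}$.

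**Bound on $V_{T+1}$.** Fix any set $X$. For $\tau=1,2,\dots$, let $b_\tau$ be the least deposit for which (6) holds in period $\tau$. With any smaller deposit the total load exceeds $\kappa$. Integrating over the deposit and summing over periods gives

$$\kappa\sum_\tau b_\tau\le\sum_{e\in X}\int_0^\infty\omega\Big(\frac a{\kappa\pi_e}\Big)\,da=2\kappa\sum_{e\in X}\pi_e.$$

By (7), for every choice of the discounts,

$$V_{T+1}\le5\min_X\operatorname{cost}(X).\tag{9}$$

**Two charges.** For $e\in X_t\cap\mathcal E_t$, let $L_e(t)$ be the load of $e$ in period $t$ under the optimal plan for horizon $t$. Otherwise let $L_e(t)=0$. Define

$$\Delta_e=V_{\beta_e}-V_{\alpha_e-1},\qquad\Gamma_e=\sum_{t\in I_e}L_e(t)\,(V_{t+1}-V_t).$$

Each period lies in at most $M$ leases, and its loads sum to at most $\kappa$. Hence

$$\sum_e\Delta_e\le MV_{T+1},\qquad\sum_e\Gamma_e\le\kappa V_{T+1}.\tag{10}$$

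We claim that every lease satisfies

$$\pi_e\Pr(e\text{ is bought})\le\frac2\kappa\,\mathbb E\Delta_e+3\,\mathbb E\Gamma_e.\tag{11}$$

**Proof of (11).** Fix $e$, condition on all other discounts, and omit the subscript $e$. For $t\in I$, let $V_t^{\rm in}$ be the least value of a plan containing $e$, evaluated at $\xi=0$. Let $V_t^{\rm out}$ be the least value of a plan avoiding $e$, which may be infinite. Then

$$V_t=\min\{V_t^{\rm in}-\xi\pi,\ V_t^{\rm out}\}.$$

Let $\theta=\min_{t\in I}(V_t^{\rm in}-V_t^{\rm out})/\pi$, attained at $t_0$. Neither $\theta$ nor $t_0$ depends on $\xi$. The lease is bought only if $\xi\ge\theta$, so we may assume $\theta<1$. With $\theta^+=\max\{\theta,0\}$, it is bought with probability at most $p=(1-\theta^+)^2$.

The value $V_{\alpha-1}$ does not depend on $\xi$. Thus $\Delta=\Delta(\xi)$ is non-increasing, and $\Delta(0)\le\Delta(1)+\pi$. At $\xi=1$ the optimal plan for horizon $t_0$ contains $e$, so (8) with $r=\alpha-1$ gives $\Delta(1)\ge\pi$. Consequently

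$$0<\Delta(0)\le2\Delta(\xi)\qquad\forall\xi\in[0,1].$$

Put $x=\Delta(0)/(\kappa\pi)$. If $p\le x$, then $\pi p\le\Delta(0)/\kappa\le2\,\mathbb E\Delta/\kappa$, as required.

Now suppose $x<p$, so that $x<1$. If $t\in I$ and $e\in X_t$, then (8) shows that the deposits of this plan satisfy $b_\alpha+\dots+b_t\le V_t-V_{\alpha-1}\le\Delta(0)$. Therefore

$$L(t)\ge x^{-1/2}\qquad\text{whenever }t\in I\text{ and }e\in X_t.\tag{12}$$

Take $\xi>\theta^+$, so that $e\in X_{t_0}$. Let $t_1$ be the first period in $(t_0,\beta]$ with $e\notin X_{t_1}$, or $\beta+1$ if there is none.

- If $e\notin X_{t_1}$, truncating that plan to horizon $t_0$ gives $V_{t_1}\ge V_{t_0}^{\rm out}=V_{t_0}+(\xi-\theta)\pi$.
- If $e\in X_{t_1}$, then $t_1=\beta+1$. The last sum in (8) gives $V_{t_1}\ge V_{t_0}+\pi$.

In both cases $V_{t_1}-V_{t_0}\ge(\xi-\theta^+)\pi$. Since (12) applies for $t_0\le t<t_1$,

$$\mathbb E\Gamma\ge x^{-1/2}\,\pi\int_{\theta^+}^1(1-y)^2\,dy=\frac{\pi p^{3/2}}{3x^{1/2}}\ge\frac{\pi p}3.$$

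Averaging over the other discounts proves (11).

**Total cost.** By (10) and (11), the expected cost of service and purchases is at most

$$(1+2M/\kappa+3\kappa)\,\mathbb EV_{T+1}\le6\sqrt M\;\mathbb EV_{T+1}.$$

Now apply (9). □

### 5.3 Guarantees for Unit Commitment

**Theorem 2.** *Consider the model of Section 3 with $DT_g=1$ for all $g$. Without lookahead, there is a randomized $O(\sqrt M)$-competitive algorithm and a deterministic $O(N)$-competitive algorithm. The implied constants are absolute.*

*For arbitrary minimum down times and lookahead $\max_gDT_g-1$, the same bounds hold with the additional factor $1+\max_g(DT_g-1)/UT_g$.*

*Proof.* The reduction of Section 4.3 loses a factor of at most $16\cdot6=96$. The first statement then follows from Theorem 1 and Proposition 1.

For the second, relax each $DT_g$ to one and assign the new short down times to the hottest category. This does not increase $\mathrm{OPT}$. Use the lookahead to run the algorithm for the relaxed instance ahead of real time. Whenever it would leave $g$ off for fewer than $DT_g$ periods between two runs, keep $g$ on instead.

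The resulting schedule is feasible, and its dispatch costs are no larger by (2). Each filled gap adds at most $(DT_g-1)c_g^u$. The run following that gap already cost at least $UT_g\,c_g^u$, which gives the stated factor. □

## 6 Lower Bounds

### 6.1 Demand Patterns That Select Generators

In a basic instance any generator can meet any demand. We show that the timing of demand can nevertheless make any chosen subset of generators cheap to use and all others expensive.

Put $\varepsilon=4^{-N}$, $Q=N4^N$ and $\ell_g=Q\,\big(Q(Q+1)\big)^{g-1}$. Generator $g$ has two categories, with

$$c_g^1=\varepsilon Q^{g-N},\qquad c_g^2=1,\qquad c_g^u=c_g^1/\ell_g.$$

Its cool-down time exceeds the horizon. Thus its first start is cold and all its later starts are hot.

For $Z\subseteq\mathcal G$, define binary strings by $P_0=1$ and

$$P_g=\begin{cases}0^{Q\ell_g}\,(P_{g-1})^Q&\text{if }g\in Z,\\[2pt](0^{\ell_g}\,P_{g-1})^Q&\text{if }g\notin Z,\end{cases}\tag{13}$$

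where exponents denote repetition. In both cases $P_g$ has length $(Q(Q+1))^g$ and contains $Q^g$ ones. We call the demand sequence $P_N$ *pattern $Z$*.

**Lemma 2.** *Any generator in $Z$ can serve pattern $Z$ alone at cost at most $2\varepsilon$, apart from a possible cold start. A schedule that serves it without committing a generator in $Z$ pays at least $N$ during the pattern.*

*Proof.* Let $g\in Z$. All demand lies in $Q^{N-g}$ copies of the string $(P_{g-1})^Q$, each of length $\ell_g$. Running $g$ during one copy costs $c_g^1+\ell_gc_g^u=2c_g^1$. The total is $2\varepsilon$.

Let $g\notin Z$. All demand lies in disjoint segments $0^{\ell_g}P_{g-1}$, each with $Q^{g-1}$ demand periods. Suppose $g$ is on in a demand period of such a segment. Then it either starts within the segment or is on throughout the $\ell_g$ leading zeros. Either way it pays at least $c_g^1$ in that segment.

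Hence $g$ pays at least $c_g^1Q^{1-g}=\varepsilon Q^{1-N}$ per demand period in which it is on. If only generators outside $Z$ cover the $Q^N$ demand periods, the total is at least $\varepsilon Q=N$. □

### 6.2 Randomized Online Algorithms

We need a large family of small sets in which few members always have a large union.

**Lemma 3.** *For every integer $k\ge1$ there are $2^k$ subsets of a $64k^2$-element set, each of size $k$, such that any $r\le k$ of them have a union of size at least $rk/2$.*

*Proof.* Split the ground set into $k$ groups of size $64k$. Form each subset by independently choosing a uniform element from each group.

Fix $r\le k$ of the subsets and expose their $rk$ choices in order. Given the earlier choices, each one repeats an earlier element with probability at most $1/64$. The probability of at least $rk/2$ repeats is at most $2^{rk}64^{-rk/2}=4^{-rk}$. There are at most $2^{rk}$ ways to select the subsets. The total failure probability is at most $\sum_{r=1}^k2^{-rk}<1$. □

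**Theorem 3.** *Let $N\ge256$ and $H\ge0$. There is a fleet of $N$ generators with two startup categories each, on whose basic instances no randomized algorithm with lookahead $H$ has competitive ratio below $\sqrt N/144$.*

*Proof.* Let $k=\lfloor\sqrt N/8\rfloor$, so that $k\ge2$ and $k\ge\sqrt N/12$. Take the $n=2^k$ sets of Lemma 3 as subsets of the fleet of Section 6.1, and call them *teams*.

The input has $n$ stages, and initially all teams survive. A stage presents, in a fixed order, pattern $Z$ for every $Z\subseteq\mathcal G$ that meets all surviving teams. It ends with $H$ periods of zero demand. Between stages, a uniformly random surviving team is eliminated. There are at most $2^k2^N\le1/\varepsilon$ patterns in total. Pad the input with zeros to a fixed length.

**Offline cost.** The last surviving team meets every set $Z$ presented. Serve each pattern with a member of this team. By Lemma 2,

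$$\mathrm{OPT}\le k+2\le2k.$$

**Online cost.** Fix a deterministic algorithm. Let $A$ be the set of generators it has started so far. If it ever serves a pattern $Z$ without committing a member of $Z$, redefine $A$ to be $\mathcal G$ from then on. By Lemma 2 and the cold start costs, the algorithm pays at least $|A|$.

At the end of the last pattern of a stage, $A$ contains a surviving team. Otherwise $\mathcal G\setminus A$ would meet every surviving team. Its pattern would then have been served without any of its members, contradicting the definition of $A$. At this moment the lookahead shows only zeros, so $A$ is determined by the eliminations so far.

We now use the harmonic-sum argument familiar from paging [4]. After the first stage, designate a surviving team contained in $A$. Keep it until it is eliminated, and then designate another at the end of the last pattern of the following stage. When $j$ teams survive, the designated team is eliminated next with probability $1/j$, whatever the past.

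The number $Y$ of designated teams is therefore a sum of independent Bernoulli variables with means $1,1/2,\dots,1/n$. Its mean $\mu$ satisfies $k\ln2\le\mu\le1+k\ln2\le2k-1$, and $\mathbb EY^2\le\mu^2+\mu$. Since $\min\{Y,k\}\ge Y-Y^2/(4k)$,

$$\mathbb E\min\{Y,k\}\ge\mu\Big(1-\frac{\mu+1}{4k}\Big)\ge\frac\mu2\ge\frac k3.$$

All designated teams lie in the final set $A$. Lemma 3 gives

$$\mathbb E|A|\ge\frac k2\,\mathbb E\min\{Y,k\}\ge\frac{k^2}6.$$

Averaging over the coins of a randomized algorithm preserves this bound. Hence some fixed input forces an expected cost of at least $k^2/6$, and a ratio of at least $k/12\ge\sqrt N/144$. □

### 6.3 Integrality Ratio of the Matching Formulation

Randomized covering algorithms are often analyzed against a linear programming bound. The next result shows that such an analysis, based on Match, could not give Theorem 2. Let $z_{Match}$ be the relaxation value of Match.

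**Proposition 2.** *For every even $N$ there is a basic instance with two startup categories per generator such that $\mathrm{OPT}\ge(N/8)\,z_{Match}$.*

*Proof.* Use the fleet of Section 6.1 and present pattern $Z$ once for each $Z$ of size $N/2$. A schedule that starts at most $N/2$ generators avoids some such $Z$, and so pays at least $N$. Any other schedule pays more than $N/2$ for cold starts. Thus $\mathrm{OPT}\ge N/2$.

For each $g$, give weight $2/N$ to the schedule from Lemma 2 that serves exactly the patterns with $g\in Z$. Give the remaining weight to staying off. These convex combinations satisfy the single-generator constraints of Match, and their outputs sum to $D(t)$. Their total cost is at most $2+2\varepsilon\binom N{N/2}\le4$. □

## 7 Discussion

Basic instances with one startup category are equivalent, within a factor of two, to the parking permit problem of [11]. Associate with a generator a permit of duration $\ell=\max\{1,\lceil c^1/c^u\rceil\}$ and price $c^1+\ell c^u$. A permit pays for running the generator while it is valid. Conversely, a run of length $r$ can be covered online by $\lceil r/\ell\rceil$ permits, at cost at most $2(c^1+rc^u)$. Every permit type arises in this way. Combining the bounds of [11] with Theorems 2 and 3 gives Table 1.

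**Table 1:** Optimal competitive ratios for $DT_g=1$. Here $S\ge2$ is fixed.

| Instances | Categories per generator | Deterministic | Randomized |
|---|---|---|---|
| Basic | 1 | $\Theta(N)$ [11] | $\Theta(\log N)$ [11] |
| Basic | at most $S$ | $\Theta(N)$ | $\Theta(\sqrt N)$ |
| Any satisfying (2) | at most $S$ | $\Theta(N)$ | $\Theta(\sqrt N)$ |

The first two rows differ only in whether hot and cold starts are distinguished. The last two show that, once they are, unequal capacities, production costs and reserves do not change the order of the optimal ratio.

Theorem 1 does not use the structure of UC. With one lease per set, it gives an $O(\sqrt m)$-competitive algorithm for weighted online set cover with $m$ sets, regardless of the number of elements. Presenting the sets $Z$ of Theorem 3 directly as elements shows that this order is optimal.

These are worst-case results, and we have not optimized the constants. The lower-bound instances have horizon $2^{O(N^2)}(H+1)$ and exponentially spread costs, so they do not predict behavior on day-ahead systems. The randomized algorithm solves a discrete optimization problem in every period, and we prove no polynomial bound on its running time. Binding ramping limits are outside the model. When the number of categories is unbounded, the optimal randomized ratio remains between $\Omega(\sqrt N)$ and $O(\min\{N,\sqrt M\})$.

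## 8 Conclusions

For flexible generators with free disposal and any fixed number $S\ge2$ of startup categories, the optimal randomized competitive ratio of online UC is $\Theta(\sqrt N)$. Randomization thus improves quadratically on every deterministic policy. On basic instances, a second startup category raises the optimal randomized ratio from logarithmic to polynomial in the size of the fleet.

## References

[1] Abshoff, S., Kling, P., Markarian, C., Meyer auf der Heide, F., Pietrzyk, P.: Towards the price of leasing online. Journal of Combinatorial Optimization **32**(4), 1197–1216 (2016)

[2] Albers, S., Quedenfeld, J.: Algorithms for right-sizing heterogeneous data centers. In: Proceedings of SPAA (2021)

[3] Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., Naor, J.: The online set cover problem. SIAM Journal on Computing **39**(2), 361–370 (2009)

[4] Fiat, A., Karp, R.M., Luby, M., McGeoch, L.A., Sleator, D.D., Young, N.E.: Competitive paging algorithms. Journal of Algorithms **12**(4), 685–699 (1991)

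[5] Irani, S., Shukla, S., Gupta, R.: Online strategies for dynamic power management in systems with multiple power-saving states. ACM Transactions on Embedded Computing Systems **2**(3), 325–346 (2003)

[6] Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. Journal of Computer and System Sciences **71**(3), 291–307 (2005)

[7] Knueven, B., Ostrowski, J., Watson, J.P.: A novel matching formulation for startup costs in unit commitment. Sandia National Laboratories, SAND2018-11765J (2018)

[8] Koufogiannakis, C., Young, N.E.: Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. Algorithmica **66**(1), 113–152 (2013)

[9] Lu, L., Tu, J., Chau, C.K., Chen, M., Lin, X.: Online energy generation scheduling for microgrids with intermittent energy sources and co-generation. In: Proceedings of ACM SIGMETRICS (2013). arXiv:1211.4473

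[10] Menati, A., Chau, S.C.K., Chen, M.: Competitive prediction-aware online algorithms for energy generation scheduling in microgrids. arXiv:2205.12168 (2022)

[11] Meyerson, A.: The parking permit problem. In: Proceedings of FOCS (2005)
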